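\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}

\begin{document}

\title{A Short Proof of the Average Age Formula for Zero-Wait Edge Computing with Exponential Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a status update must be processed before it can be used, its age-of-information (AoI) depends on computing as well as on transmission. Kuang, Gong, Chen and Ma found the average AoI of a zero-wait source whose messages are partly computed locally, transmitted, and finished at an edge server. They assume independent exponential service times and a stable first-come-first-served queue with an infinite buffer. Their proof rests on a fourfold integral whose domain is split into two regions. In this paper, we prove the same formula under the same assumptions without that integral. The age of a delivered message is written through a maximum of three terms. Once two of the terms are merged, the memoryless property turns the only difficult expectation into a product. The argument allows any distribution with finite second moment for the time spent before the edge server, as long as the queue is stable. It also gives a shorter form of the formula, which remains valid when the local computing rate equals the transmission rate.
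\end{abstract}

\section{Introduction}
A controller that acts on camera images or sensor data needs them to be recent, and often needs them to be processed first. How recent they are is commonly measured by the age-of-information (AoI), the time since the newest update held by the controller was generated.

Much is known about AoI when updates enter a single queue at the moment of their generation. In \cite{KYG}, Kaul, Yates and Gruteser computed the average AoI of basic first-come-first-served (FCFS) queues from the area under the age curve. In \cite{IMTT}, Inoue, Masuyama, Takine and Tanaka expressed the AoI distribution through the delay and the peak age, and solved the $GI/M/1$ queue among others.

In mobile edge computing (MEC), a message is already old when it reaches the server. In \cite{KGCM19}, Kuang, Gong, Chen and Ma treated local and remote computing with a zero-wait source. In \cite{KGCM}, they added partial computing, and their main result \cite[Theorem 3]{KGCM} is its average AoI for exponential service times. Ref.~\cite{TSYZ} studied analogous schemes for several users with Poisson sources. In \cite{MADU}, Miguelez, Ayesta, Doncel and Ugarte showed that initial ages add a correction to the average AoI, given by a mixed moment of the initial age and the next inter-departure time. That moment still has to be evaluated in each model.

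In the model of \cite{KGCM}, the difficulty is the correlation between the waiting time of a message and the time that the \emph{previous} message took to reach the server. The proof in \cite[Appendix C]{KGCM} writes a conditional mean waiting time as a triple integral against three densities, evaluates it over two regions, and integrates the result once more. We know of no other proof of the theorem. This paper offers the following.
\begin{itemize}
\item We replace these integrals by two one-line identities, \eqref{eq:max} and \eqref{eq:mem}. They apply whenever the MEC computing time is exponential, the queue is stable, and the time to reach the server has a finite second moment.
\item The closed form of \cite{KGCM} then follows by substitution. Its constants $\phi$ and $\varphi$ turn out to be the coefficients in the tail of a single random variable.
\item We obtain a shorter expression for the same quantity. It includes the case of equal local computing and transmission rates, where the original expression is undefined.
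\end{itemize}

Several ingredients are borrowed. The area argument is from \cite{KYG}, in the form used in \cite[Eq.~(27)]{IMTT}. Going back two messages to gain independence is the idea of \cite{KGCM19,KGCM}. Writing FCFS departure times as maxima is classical, and was applied to AoI in \cite[Eq.~(31)]{IMTT} and \cite{CAG}. The mean excess of an exponential system time was already used in \cite{KYG}. Our own step is the grouping in \eqref{eq:max}, which makes the expectation factor.

Section II describes the model and contains the main argument. Section III states the closed forms, and Section IV concludes. The substitutions are carried out in the appendices.

\section{System Model and Average AoI}

\subsection{Computing Schemes and Zero-Wait Policy}
We use the model of \cite{KGCM}. Message $i\ge1$ needs a local computing time $D_i$, then a transmission time $Y_i$, and finally a computing time $S_i$ at the MEC server.
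\begin{itemize}
\item In \emph{partial computing}, all these times are independent and exponential, with rates $\mu_l$, $\mu_t$ and $\mu_s$, respectively.
\item In \emph{remote computing}, the local stage is absent, so $D_i=0$.
\item In \emph{local computing}, only the local stage is present, so $Y_i=S_i=0$.
\end{itemize}

Put $B_i=D_i+Y_i$, $t_0=0$ and $t_i=t_{i-1}+B_i$. Under the zero-wait policy, message $i$ is generated at $t_{i-1}$ and reaches the MEC server at $t_i$. The server is FCFS with an infinite buffer, so the message is delivered at
\begin{equation}\label{eq:fcfs}
t_i'=\max\{t_{i-1}',\,t_i\}+S_i ,
\end{equation}
with $t_0'=0$. The age starts from a finite value and equals $\Delta(t)=t-t_{i-1}$ for $t_i'\le t<t_{i+1}'$. The average AoI is
\[
\bar\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt .
\]
All such limits below hold almost surely. We write $x^+=\max\{x,0\}$, and drop the index of a random variable when only its distribution matters.

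\subsection{Steady State of the Computing Queue}
For the rest of this section we need only the following assumption.
\begin{itemize}
\item[(H)] The sequences $(B_i)$ and $(S_i)$ are independent of each other, and each is independent and identically distributed. The time $S$ is exponential with rate $\mu_s$. The time $B$ is positive, with $E[B^2]<\infty$ and $E[B]>1/\mu_s$.
\end{itemize}
The last inequality is the stability condition. By \eqref{eq:fcfs}, the system times $T_i=t_i'-t_i$ satisfy $T_i=(T_{i-1}-B_i)^++S_i$. Extend $(B_i,S_i)$ to all integers $i$. We use two textbook facts.
\begin{enumerate}
\item The recursion has a stationary solution in which $T_i$ is a fixed measurable function of $(B_{i-k},S_{i-k})_{k\ge0}$. Almost surely, any solution with a finite initial value agrees with it from some index on \cite{Loynes}, \cite[Ch.~2]{BB}.
\item The stationary system time of this $GI/M/1$ queue is exponential \cite[Ch.~6]{Kleinrock}. Its rate $\xi$ is the unique positive solution of
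\begin{equation}\label{eq:root}
b^*(\xi)=1-\frac{\xi}{\mu_s},\qquad\text{where } b^*(x)=E[e^{-xB}].
\end{equation}
\end{enumerate}
The proof in \cite{KGCM} also works in steady state and quotes the second fact. By the first fact, passing to the stationary solution changes the age curve only on a bounded interval. We therefore work with that solution.

\subsection{Average AoI}
Let $A_i=t_i'-t_{i-1}=B_i+T_i$ be the age of message $i$ on delivery. Between $t_{i-1}'$ and $t_i'$, the age rises with slope one from $A_{i-1}$ to $B_{i-1}+A_i$. This piece of the curve has width $B_{i-1}+A_i-A_{i-1}$ and area $\frac12[(B_{i-1}+A_i)^2-A_{i-1}^2]$. Both sequences are stationary and ergodic, being fixed functions of the shifted input. Since $A_i$ and $A_{i-1}$ have the same finite first and second moments, the ergodic theorem gives
\begin{equation}\label{eq:area}
\bar\Delta=\frac{\frac12E[B^2]+E[B_{i-1}A_i]}{E[B]}
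\end{equation}
along $\tau=t_n'$. The limit is the same for general $\tau$, because $\Delta\ge0$ and $t_{n+1}'/t_n'\to1$.

It remains to find $E[B_{i-1}A_i]$. Applying \eqref{eq:fcfs} twice gives
\[
t_i'=S_{i-1}+S_i+\max\{t_{i-2}',\ t_{i-1},\ t_i-S_{i-1}\}.
\]
Subtract $t_{i-1}$ and merge the \emph{last} two terms of the maximum:
\begin{equation}\label{eq:max}
A_i=S_{i-1}+S_i+\max\{T_{i-2}-B_{i-1},\ U_i\},\qquad U_i=(B_i-S_{i-1})^+ .
\end{equation}
The variables $T_{i-2}$, $B_{i-1}$ and $U_i$ depend on disjoint sets of inputs, so they are independent. For constants $b,u\ge0$, the memoryless property of $T$ gives
\begin{equation}\label{eq:mem}
E[\max\{T-b,\,u\}]=u+E[(T-b-u)^+]=u+\frac{e^{-\xi b}\,e^{-\xi u}}{\xi}.
\end{equation}
Hence
\begin{equation}\label{eq:cond}
E[A_i\mid B_{i-1}]=\frac{2}{\mu_s}+E[U]+c\,e^{-\xi B_{i-1}},\qquad c=\frac{E[e^{-\xi U}]}{\xi}.
\end{equation}
Multiply by $B_{i-1}$, take expectations and use \eqref{eq:area}. Under (H), we have proved
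\begin{equation}\label{eq:general}
\boxed{\ \bar\Delta=\frac{2}{\mu_s}+E[U]+\frac{\frac12E[B^2]+c\,E[Be^{-\xi B}]}{E[B]}\ }
\end{equation}
The two quantities that involve $U$ are read from its tail:
\begin{equation}\label{eq:tail}
E[U]=\int_0^\infty P(U>x)\,dx,\qquad c=\frac1\xi-\int_0^\infty e^{-\xi x}P(U>x)\,dx .
\end{equation}

The choice of grouping is what shortens the proof. Merging the \emph{first} two terms of the maximum leads to the nested expression $((T_{i-2}-B_{i-1})^++S_{i-1}-B_i)^+$, which is integrated in \cite{KGCM}. With \eqref{eq:max}, the exponential variable meets just one threshold, $b+u$. This threshold is never negative, so no cases arise. It is also a sum, so its exponential is a product.

\section{Average AoI with Exponentially Distributed Computing Time}
Theorems 1--3 are the results with the same numbers in \cite{KGCM}, with their stability conditions written out. Their proofs do not depend on one another.

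\subsection{Local Computing}
Without a queue, the area formula is all that is needed.
\begin{theorem}
Local computing with exponential computing times of rate $\mu_l$ has average AoI $\bar\Delta_l=2/\mu_l$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix A.
\end{IEEEproof}

\subsection{Remote Computing}
In this scheme, the tail of $U$ is a single exponential term.
\begin{theorem}
Let the transmission and MEC computing times be exponential with rates $\mu_t<\mu_s$. Then remote computing has average AoI
\begin{equation}\label{eq:remote}
\bar\Delta_r=\frac1{\mu_s}\left(\frac{2\mu_t^3-\mu_t^2\mu_s+\mu_t\mu_s^2}{\mu_s(\mu_s+\mu_t)(\mu_s-\mu_t)}+\frac{2\mu_s}{\mu_t}+1\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

\subsection{Partial Computing}
Now the tail of $U$ has two exponential terms, and \eqref{eq:general} becomes the main theorem of \cite{KGCM}. The condition $\mu_l\ne\mu_t$ is implicit there, since the formula divides by $\mu_t-\mu_l$.
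\begin{theorem}
Let the three service times be exponential, with $\mu_s>\mu_l\mu_t/(\mu_l+\mu_t)$ and $\mu_l\ne\mu_t$. Then partial computing has average AoI
\begin{align}
\bar\Delta_p={}&\frac1{\mu_s}+\frac{\phi-1}{\mu_l}-\frac{1+\varphi}{\mu_t}
+\frac{\mu_l\mu_t}{\mu_l+\mu_t}\Bigg[\frac1{\mu_l\mu_s}+\frac1{\mu_t\mu_s}+\frac2{\mu_l^2}+\frac2{\mu_t^2}+\frac3{\mu_l\mu_t}\nonumber\\
&+\frac{\mu_l\mu_t}{\mu_t-\mu_l}\left(\frac1{(\xi+\mu_l)^2}-\frac1{(\xi+\mu_t)^2}\right)
\left(\frac1\xi-\frac{\phi}{\mu_l+\xi}+\frac{\varphi}{\mu_t+\xi}\right)\Bigg],\label{eq:main}
\end{align}
where $\phi=\frac{\mu_t\mu_s}{(\mu_t-\mu_l)(\mu_l+\mu_s)}$, $\varphi=\frac{\mu_l\mu_s}{(\mu_t-\mu_l)(\mu_t+\mu_s)}$ and
\begin{equation}\label{eq:xi}
\xi=\frac{\mu_s-(\mu_l+\mu_t)+\sqrt{(\mu_s-\mu_t+\mu_l)^2+4\mu_t\mu_s}}{2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix C.
\end{IEEEproof}

The constant $c$ can also be found by taking expectations in \eqref{eq:cond}. This removes $\phi$ and $\varphi$, and with them the condition $\mu_l\neq\mu_t$.
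\begin{theorem}
Let the three service times be exponential, with $\mu_s>\mu_l\mu_t/(\mu_l+\mu_t)$, and let $\xi$ be given by \eqref{eq:xi}. Then
\begin{equation}\label{eq:short}
\bar\Delta_p=\frac2{\mu_l}+\frac2{\mu_t}-\frac1{\mu_l+\mu_t}+\frac\theta\xi
+\frac{1-\theta}{\mu_s}\left(1+\frac{\mu_l\mu_t}{(\mu_l+\mu_s)(\mu_t+\mu_s)}\right),
\end{equation}
where $\theta=\frac{\mu_l\mu_t}{\mu_l+\mu_t}\left(\frac1{\xi+\mu_l}+\frac1{\xi+\mu_t}\right)$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix D.
\end{IEEEproof}

As a check, take $(\mu_l,\mu_t,\mu_s)=(2,3,2)$. Then $\xi=1$, $\phi=3/2$, $\varphi=4/5$ and $\theta=7/10$, and both \eqref{eq:main} and \eqref{eq:short} equal $1417/600$.

\section{Conclusions}
We have given a short proof of the average AoI formula of Kuang, Gong, Chen and Ma for stable zero-wait partial computing with exponential service times. One regrouping of a maximum and one use of the memoryless property replace the multiple integral. The argument needs an exponential computing time at the MEC server, so it does not address the deterministic MEC computing times that are also studied in \cite{KGCM}.

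\appendices

\section{Proof of Theorem 1}
Here $T_i=0$ and $A_i=B_i=D_i$, and the derivation of \eqref{eq:area} applies unchanged. Both $\frac12E[D^2]$ and $E[D_{i-1}D_i]$ equal $1/\mu_l^2$. Dividing their sum by $E[D]=1/\mu_l$ gives $2/\mu_l$.

\section{Proof of Theorem 2}
Here $B$ is exponential with rate $\mu_t<\mu_s$, so (H) holds and $\xi=\mu_s-\mu_t$ solves \eqref{eq:root}. Thus $E[Be^{-\xi B}]=\mu_t/\mu_s^2$. For $x\ge0$, we have $P(U>x)=E[e^{-\mu_t(S+x)}]=\frac{\mu_s}{\mu_s+\mu_t}e^{-\mu_tx}$. By \eqref{eq:tail},
\[
E[U]=\frac1{\mu_t}-\frac1{\mu_s+\mu_t},\qquad c=\frac1{\mu_s-\mu_t}-\frac1{\mu_s+\mu_t}=\frac{2\mu_t}{\mu_s^2-\mu_t^2}.
\]
Formula \eqref{eq:general} becomes
\[
\bar\Delta_r=\frac2{\mu_t}+\frac1{\mu_s}+\left(\frac1{\mu_s}-\frac1{\mu_s+\mu_t}+\frac{2\mu_t^3}{\mu_s^2(\mu_s^2-\mu_t^2)}\right).
\]
Putting the bracket over one denominator gives \eqref{eq:remote}.

\section{Proof of Theorem 3}
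We substitute into \eqref{eq:general}. Since $B=D+Y$,
\begin{equation}\label{eq:B}
E[B]=\frac1{\mu_l}+\frac1{\mu_t},\qquad
\frac12E[B^2]=\frac1{\mu_l^2}+\frac1{\mu_t^2}+\frac1{\mu_l\mu_t},\qquad
b^*(x)=\frac{\mu_l\mu_t}{(x+\mu_l)(x+\mu_t)}.
\end{equation}
In particular, (H) holds. Clearing denominators in \eqref{eq:root} and dividing by $\xi$ gives
\[
\xi^2+(\mu_l+\mu_t-\mu_s)\xi+\mu_l\mu_t-\mu_s(\mu_l+\mu_t)=0 .
\]
Stability makes the constant term negative, and the positive root is \eqref{eq:xi}. So far we have not used $\mu_l\ne\mu_t$.

For $\mu_l\ne\mu_t$, we have $b^*(x)=\frac{\mu_l\mu_t}{\mu_t-\mu_l}\big(\frac1{x+\mu_l}-\frac1{x+\mu_t}\big)$. Differentiating and inverting this transform give, respectively,
\[
E[Be^{-\xi B}]=\frac{\mu_l\mu_t}{\mu_t-\mu_l}\left(\frac1{(\xi+\mu_l)^2}-\frac1{(\xi+\mu_t)^2}\right),\qquad
P(B>x)=\frac{\mu_te^{-\mu_lx}-\mu_le^{-\mu_tx}}{\mu_t-\mu_l}.
\]
Because $E[e^{-rS}]=\mu_s/(\mu_s+r)$, it follows that for $x\ge0$,
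\[
P(U>x)=P(B>S+x)=\phi\,e^{-\mu_lx}-\varphi\,e^{-\mu_tx}.
\]
By \eqref{eq:tail},
\[
E[U]=\frac\phi{\mu_l}-\frac\varphi{\mu_t},\qquad c=\frac1\xi-\frac\phi{\mu_l+\xi}+\frac\varphi{\mu_t+\xi}.
\]
With these values, the right-hand side of \eqref{eq:main} reads
\[
\frac1{\mu_s}+E[U]-E[B]+\frac1{E[B]}\left[\frac{E[B]}{\mu_s}+(E[B])^2+\frac12E[B^2]+c\,E[Be^{-\xi B}]\right],
\]
which is the right-hand side of \eqref{eq:general}.

\section{Proof of Theorem 4}
Equations \eqref{eq:xi} and \eqref{eq:B} hold also when $\mu_l=\mu_t$. Put $m=(1+b^*(\mu_s))/\mu_s$. We have $U=B-S+(S-B)^+$, and the memoryless property of $S$ gives $E[(S-B)^+]=b^*(\mu_s)/\mu_s$. Therefore
\[
\frac2{\mu_s}+E[U]=E[B]+m .
\]
Since $E[A_i]=E[B]+1/\xi$, taking expectations in \eqref{eq:cond} gives $c\,b^*(\xi)=1/\xi-m$. Logarithmic differentiation of $b^*$ gives $E[Be^{-\xi B}]=\theta\,E[B]\,b^*(\xi)$. So \eqref{eq:general} becomes
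\[
\bar\Delta_p=E[B]+\frac{E[B^2]}{2E[B]}+\frac\theta\xi+(1-\theta)m .
\]
By \eqref{eq:B}, the first two terms add up to $2/\mu_l+2/\mu_t-1/(\mu_l+\mu_t)$. This is \eqref{eq:short}.

\end{document}
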